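\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\V}{\mathcal V}
\newcommand{\Hs}{\mathcal H}
\newcommand{\J}{\mathcal J}
\newcommand{\Lt}{\mathscr L_2}

\title{Computing Output-to-Output Gains without Regularization\\ in a System-Independent Number of Hamiltonian Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output-to-output gains measure the damage that a stealthy attack can do to a control system. Arnstr\"om and Teixeira characterized a regularized, cyclic gain by a Hamiltonian matrix, assuming that the state matrix has no imaginary eigenvalue. We remove the regularization, the restriction to the cyclic gain, and this assumption. For any continuous-time linear time-invariant state-space system, a reduction of cubic cost yields Hamiltonian matrices that characterize the cyclic gain, the non-cyclic gain, and the worst gain over finite horizons. For controllable systems the third gain is the value of the usual semi-definite program, and it can exceed the other two by any factor. We also extract two-sided bounds from a single Hamiltonian matrix. In exact arithmetic, the resulting method finds the first two gains to relative accuracy $\delta$ with $O(1+\log(1/\delta)/\log L)$ Hamiltonian decompositions, each followed by $O(nL)$ frequency evaluations. Here $n$ is the state dimension and $L\ge3$ is a free parameter. The third gain takes at most $2\log_2\log_2(1/\delta)+O(1)$ further decompositions. Neither bound on the number of decompositions depends on the system.
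\end{abstract}

\section{Introduction}

An attacker who wants to stay unnoticed must keep the residual of the anomaly detector small. The \emph{output-to-output gain} (OOG) \cite{tsj} is the largest loss of performance that is possible under this constraint. It is usually computed by a semi-definite program (SDP), which is expensive for large systems, and Arnstr\"om and Teixeira \cite{at} describe its efficient computation as an open problem.

The main theorem of \cite{at} solves a modified problem. It relates the generalized singular values of the two transfer functions to the imaginary eigenvalues of a Hamiltonian matrix, so that methods for the $H_\infty$-norm apply. The theorem has three restrictions. It concerns the \emph{cyclic} gain, in which the state must return to zero. It excludes imaginary eigenvalues of the state matrix. Finally, it adds a regularization $\epsilon$, without which the Hamiltonian matrix does not exist for strictly proper systems. The regularization can matter: with $20$ states and $\epsilon=10^{-8}$, it can hide more than $28\%$ of the gain (Proposition~\ref{prop:reg}).

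We remove all three restrictions, and we make the theorem quantitative. When the Hamiltonian matrix has no imaginary eigenvalue, the test in \cite{at} only reports that the level was too high. We show that the remaining eigenvalues tell us where to sample the frequency response, and that their invariant subspace encloses the worst finite-horizon gain. This leads to iteration bounds that hold from the first step and for every system.

Several earlier results are close. For scalar signals, Dong et al.\ \cite{dong} relate the OOG to the $H_\infty$-norm of a quotient. The $H_\infty$-norm itself can be computed by bisection \cite{bbk}, by level-set methods with local quadratic convergence \cite{bb,bs,bm}, by structured pencils \cite{bsv}, by elimination \cite{ks,qry}, and on grids certified by derivative bounds \cite{an}. The connection between finite-horizon inequalities and the sign of an extremal Riccati solution is due to Willems \cite{willems}; see \cite{tr}, and \cite{fhk} for the related Leech problem. For the optimal level in $H_\infty$ control, Chu, Doyle and Lee \cite{cdl} give constant-factor bounds, and Scherer \cite{scherer} gives a Newton-type method with local quadratic convergence. Our Theorem~\ref{th:main} combines Willems' argument with a classical deflation \cite{silverman,evd}. We are not aware of the finite-level enclosures in Theorem~\ref{th:enc}, or of the bounds in Theorem~\ref{th:alg}, in earlier work, even for regular problems.

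The contributions are the following.
\begin{enumerate}
\item We characterize the cyclic, the non-cyclic and the worst finite-horizon gain of an arbitrary system by Hamiltonian matrices, without regularization (Theorem~\ref{th:main}).
\item We derive two-sided bounds on the gains from one Hamiltonian matrix at a level above the cyclic gain (Theorem~\ref{th:enc}).
\item We give an algorithm whose number of Hamiltonian decompositions, in exact arithmetic, is bounded independently of the system. Passing from the cyclic gain to the worst finite-horizon gain takes $O(\log\log(1/\delta))$ of them (Theorem~\ref{th:alg}).
\end{enumerate}

Section~\ref{sec:gains} defines the gains and determines the worst-case order of the regularization error. Section~\ref{sec:comp} contains the main results, and Section~\ref{sec:ex} illustrates them. Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

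\section{Output-to-output gains}\label{sec:gains}

\subsection{Preliminaries}

Let $\Sigma=(A,B,C,D)$ be the real system
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad
y=\begin{bmatrix}y_r\\y_p\end{bmatrix}
=\begin{bmatrix}C_r\\C_p\end{bmatrix}x+\begin{bmatrix}D_r\\D_p\end{bmatrix}u
=Cx+Du,
\end{equation}
with attack $u$, residual $y_r$ and performance output $y_p$. It has $n$ states and $m$ inputs, and $N$ is the total number of states, inputs and outputs. Its transfer function $G$ has the blocks $G_r$ and $G_p$. If $G_p=0$, all gains below vanish, and we exclude this case throughout. We do not assume stability, minimality or any rank condition.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm of a matrix, and $\|y\|_T^2\triangleq\int_0^T|y|^2dt$. We use the conventions $1/\infty=0$ and $1/0=\infty$, and an empty matrix counts as positive definite.

\subsection{The cyclic, non-cyclic and truncated gains}

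\begin{definition}[Output-to-output gains]
Consider the trajectories of \eqref{eq:sys} with $x(0)=0$ and locally square integrable $u$. Each gain is the least $\gamma\ge0$ such that $\|y_p\|_T^2\le\gamma\|y_r\|_T^2$ in the cases listed, and is $\infty$ if there is no such $\gamma$:
\begin{itemize}
\item the \emph{cyclic} gain (COOG) $\gamma_c$: $T=\infty$, $y_r\in\Lt$ and $x(t)\to0$;
\item the \emph{non-cyclic} gain (OOG) $\gamma_o$: $T=\infty$ and $y_r\in\Lt$;
\item the \emph{truncated} gain $\gamma_t$: all $T<\infty$.
\end{itemize}
\end{definition}

By homogeneity, $\gamma_c$ and $\gamma_o$ are the gains defined in \cite{at}. We have $0<\gamma_c\le\gamma_o\le\gamma_t$, where positivity follows from Lemma~\ref{lem:freq} in the Appendix. The truncated gain describes an attacker who only has to stay hidden until the damage is done.

The SDP used for the OOG in \cite[Eq.~(8)]{at} is
\begin{equation}\label{eq:sdp}
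\inf_{P\succeq0,\ \gamma>0}\gamma\quad\text{subject to}\quad
2x^TP(Ax+Bu)\le\gamma|y_r|^2-|y_p|^2\ \text{ for all }(x,u).
\end{equation}
For controllable $(A,B)$, its value is $\gamma_t$ (see \cite{willems} or Remark~\ref{rem:sdp}). This value is identified with $\gamma_o$ in \cite{at}, but the two can differ by any factor (Section~\ref{ssec:gap}). We therefore compute both.

\subsection{The price of regularization}

The regularized gain $\gamma_c^\epsilon$ of \cite{at} is the COOG obtained when $y_r$ is replaced by $(y_r,\sqrt\epsilon\,u)$. It tends to $\gamma_c$ as $\epsilon\to0$, but possibly very slowly.

\begin{proposition}\label{prop:reg}
For every system with $n\ge1$ states and $\gamma_c<\infty$, we have $0\le\gamma_c-\gamma_c^\epsilon=O(\epsilon^{1/n})$ as $\epsilon\to0$. The exponent is sharp: for every $n\ge1$ there is a stable system with $n$ states, $\gamma_c=1$ and $\gamma_c^\epsilon\le1/(1+\epsilon^{1/n})$ for all $\epsilon>0$.
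\end{proposition}
\begin{proof}See the Appendix.\end{proof}

For $n=20$ and $\epsilon=10^{-8}$, the last bound is below $0.72$.

\section{Efficient computation of the three gains}\label{sec:comp}

We first replace the realization by one for which the Hamiltonian matrices exist. We then show what one such matrix reveals about the gains, and build the algorithm on this.

\subsection{A reduction in place of regularization}

The gains depend on the outputs that the system can produce, and not on how these outputs are parametrized by $u$. This freedom can be used to remove the singularity.

\begin{definition}[Reduced system]
A system is \emph{reduced} if $(A,B)$ is controllable, $(C,A)$ is observable, $D^TD=I$ and $D^TC=0$.
\end{definition}

\begin{lemma}\label{lem:red}
From any $\Sigma$ one can compute, in $O(N^3)$ operations, a reduced system $\hat\Sigma$ with at most $n$ states and at most $m$ inputs such that $G=\hat G\Theta$, where $\Theta$ is proper, rational and of full row normal rank. The two systems have the same $\gamma_c$ and the same $\gamma_t$. If they start from rest with the inputs $u$ and $\Theta u$, then $\hat x=\Pi x$ for a constant matrix $\Pi$.
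\end{lemma}
\begin{proof}See the Appendix.\end{proof}

In the rest of this section, $A,B,C,D,n,m$ refer to $\hat\Sigma$, while the gains are those of the original system. For $\omega\in\mathbb R$, call a complex pair $(x,u)$ \emph{harmonic} if $i\omega x=Ax+Bu$, and let
\[
\V(\omega)\triangleq\{Cx+Du:(x,u)\text{ is harmonic}\},\qquad \V(\pm\infty)\triangleq\range D.
\]
Let the columns of $V=\left[\begin{smallmatrix}V_r\\V_p\end{smallmatrix}\right]$ be a basis of $\V(\omega)$. For a \emph{level} $\gamma\in(0,\infty]$, put $J_\gamma\triangleq\diag(I,-\gamma^{-1}I)$. We call $\dim\ker V^HJ_\gamma V$ the multiplicity of $\sqrt\gamma$ as a \emph{generalized singular value at $\omega$}. The square of the largest such value, or $0$ if there is none, is
\[
f(\omega)\triangleq\max\{|y_p|^2/|y_r|^2:0\ne y\in\V(\omega)\}.
\]

\begin{lemma}\label{lem:bundle}
The map $(x,u)\mapsto Cx+Du$ is injective on the solutions of $sx=Ax+Bu$, for every $s\in\mathbb C$. The space $\V(\omega)$ has dimension $m$ and is continuous on $[-\infty,\infty]$. It equals $\range G(i\omega)$ wherever $G(i\omega)$ is defined and has its normal rank. Moreover, $\gamma_c=\max_\omega f(\omega)$.
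\end{lemma}
\begin{proof}
If $Cx+Du=0$, then multiplying by $D^T$ gives $u=0$. Hence $Cx=0$ and $Ax=sx$, so $x=0$. By controllability, $[i\omega I-A,\,-B]$ has full row rank, so its kernel has dimension $m$ and is continuous in $\omega$. For large $|\omega|$, the matrix $\hat G(i\omega)$ spans $\V(\omega)$, and it tends to $D$. Since $G=\hat G\Theta$, we have $\V(\omega)=\range G(i\omega)$ with finitely many exceptions. The remaining claims follow from continuity and Lemma~\ref{lem:freq}.
\end{proof}

Thus we are working with the ordinary generalized singular values of $(G_p(i\omega),G_r(i\omega))$, after discarding the common kernel and extending continuously across poles and zeros.

\subsection{Characterizing the gains by a Hamiltonian matrix}

Let $R_\gamma\triangleq D^TJ_\gamma D$. If $R_\gamma$ is invertible, define $K_\gamma\triangleq-R_\gamma^{-1}D^TJ_\gamma C$ and the Hamiltonian matrix
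\begin{equation}\label{eq:M}
M_\gamma\triangleq\begin{bmatrix}
A+BK_\gamma&-BR_\gamma^{-1}B^T\\
-C^TJ_\gamma(C+DK_\gamma)&-(A+BK_\gamma)^T
\end{bmatrix}.
\end{equation}
Call the level $\gamma$ \emph{admissible} if $R_\gamma\succ0$ and $M_\gamma$ has no imaginary eigenvalue. For such a level, Lemma~\ref{lem:ric} shows that the invariant subspace of the eigenvalues in the right half-plane is $\range\left[\begin{smallmatrix}I\\-P_\gamma\end{smallmatrix}\right]$ for a symmetric matrix $P_\gamma$. By a \emph{Hamiltonian decomposition} we mean the computation of the eigenvalues of $M_\gamma$ and, if $\gamma$ is admissible, of this subspace.

\begin{theorem}\label{th:main}
Let $\Sigma$ be any system \eqref{eq:sys} with $G_p\ne0$, let $M_\gamma$ be formed from its reduction, and let $\gamma\in(0,\infty]$.
\begin{enumerate}
\item[(i)] The matrix $R_\gamma$ is singular for at most $m$ levels, none of them above $\gamma_c$. For every other level and every $\omega\in\mathbb R$, the multiplicity of $\sqrt\gamma$ as a generalized singular value at $\omega$ equals $\dim\ker(i\omega I-M_\gamma)$.
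\item[(ii)] $\gamma_c<\gamma$ iff $\gamma$ is admissible.
\item[(iii)] $\gamma_o<\gamma$ iff $\gamma$ is admissible and $P_\infty\succ0$. In particular, $\gamma_o$ is either $\gamma_c$ or $\infty$.
\item[(iv)] $\gamma_t<\gamma$ iff $\gamma$ is admissible and $P_\gamma\succ0$.
\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\begin{remark}[The regularized case]
Suppose that $A$ has no imaginary eigenvalue, and use the residual $(y_r,\sqrt\epsilon\,u)$ with $\epsilon>0$. Even without reduction, $[i\omega I-A,\,-B]$ then has full row rank, and harmonic pairs are determined by their outputs. The proof of the multiplicity formula in (i) uses nothing else. Up to the similarity $\diag(I,\gamma I)$, the matrix \eqref{eq:M} is then the one in \cite[Theorem~1]{at}, so that theorem is a special case. (The singular value is written there as $\gamma$ in place of $\sqrt\gamma$.)
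\end{remark}

\begin{remark}[A solution of the SDP]\label{rem:sdp}
Let the original system be controllable and let $\gamma_t<\gamma<\infty$. By (iv) and identity \eqref{eq:square} in the Appendix, $P=\gamma\Pi^TP_\gamma\Pi\succeq0$ satisfies the inequality in \eqref{eq:sdp} along all trajectories from rest, and hence for all $(x,u)$. Conversely, integrating that inequality gives $\gamma_t\le\gamma$.
\end{remark}

\subsection{Two-sided bounds from one Hamiltonian matrix}

Fix an admissible level $\gamma$ and an integer $L\ge2$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $M_\gamma$ in the right half-plane, and define the phase
\begin{equation}\label{eq:phase}
\varphi(\omega)\triangleq\sum_{j=1}^n\arctan\frac{\omega-\im\mu_j}{\re\mu_j}.
\end{equation}
It is odd and increases from $-n\pi/2$ to $n\pi/2$. We sample $f$ at equal steps of the phase. Let $\omega_0=\infty$, let $\varphi(\omega_k)=n\pi/2-k\pi/L$ for $1\le k\le\lfloor nL/2\rfloor$, and put
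\[
\ell(\gamma)\triangleq\max_kf(\omega_k).
\]

The invariant subspace gives a second number. Let $F\triangleq K_\gamma+R_\gamma^{-1}B^TP_\gamma$ and $A_F\triangleq A+BF$, whose eigenvalues are the $\mu_j$. Let $W_r$ and $W_p$ solve
\[
A_F^TW_\bullet+W_\bullet A_F=(C_\bullet+D_\bullet F)^T(C_\bullet+D_\bullet F),\qquad\bullet\in\{r,p\}.
\]
If $P_\infty\succ0$, then $W_r\succ0$ by Lemma~\ref{lem:ric}, and we put
\[
\lambda(\gamma)\triangleq\lambda_{\max}(W_r^{-1}W_p)\qquad(\lambda(\gamma)\triangleq0\text{ if }n=0).
\]

\begin{theorem}\label{th:enc}
Let $\gamma\in(0,\infty]$ be admissible.
\begin{enumerate}
\item[(a)] For every integer $L\ge2$,
\[
\cos^2\Big(\frac{\pi}{2L}\Big)\Big(\frac1{\ell(\gamma)}-\frac1\gamma\Big)
\le\frac1{\gamma_c}-\frac1\gamma\le\frac1{\ell(\gamma)}-\frac1\gamma .
\]
\item[(b)] Suppose that $P_\infty\succ0$. Let $\alpha\triangleq1/\lambda(\gamma)-1/\gamma$, and let $0<\beta\le1/\gamma_c-1/\gamma$. Then
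\[
\frac1{\gamma_t}-\frac1\gamma\le\alpha,
\qquad\text{and}\qquad
\frac1{\gamma_t}-\frac1\gamma\ge\frac{\alpha\beta}{\alpha+\beta}\quad\text{if }\alpha+\beta>0 .
\]
The last fraction is read as $\beta$ when $\alpha=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Part (a) determines the distance from $1/\gamma$ to $1/\gamma_c$ with relative error $O(L^{-2})$, however narrow or flat the peaks of $f$ are. For $y_r=u$ and a stable system, it is a statement about the $H_\infty$-norm. In part (b), $\alpha$ may be negative, and the enclosure has width $\alpha^2/(\alpha+\beta)$. At $\gamma=\infty$ it gives $\lambda(\infty)\le\gamma_t\le\lambda(\infty)+\gamma_c$, a bound of the type found in \cite{cdl}.

The proof of (a) uses the transfer function
\begin{equation}\label{eq:Z}
Z_\gamma(s)\triangleq\big[(C_p+D_pF)(sI-A_F)^{-1}B+D_p\big]R_\gamma^{-1/2},
\quad\text{which satisfies}\quad
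\frac1{f(\omega)}-\frac1\gamma=\frac1{\|Z_\gamma(i\omega)\|^2}.
\end{equation}

\subsection{An algorithm with a system-independent iteration bound}

Algorithm~\ref{alg} applies the two enclosures in turn. It works with reciprocal levels.

\begin{algorithm}[ht]
\caption{Computing the three output-to-output gains.}\label{alg}
\begin{algorithmic}[1]
\Require $\Sigma$, an integer $L\ge3$, a tolerance $0<\delta\le1/4$
\Ensure Upper bounds $(\bar\gamma_c,\bar\gamma_o,\bar\gamma_t)$
\State reduce $\Sigma$ by Lemma~\ref{lem:red}\label{s:red}
\State \textbf{if} the level $\infty$ is not admissible \textbf{then return} $(\infty,\infty,\infty)$\label{s:inf}
\State $\tau\gets0$, \ $\eta\gets5/(2L^2)$\label{s:init}
\Repeat
\State $\ell\gets\ell(1/\tau)$, then $\tau\gets\eta\tau+(1-\eta)/\ell$
\Until{$1/\ell\le(1+\delta)\tau$}\label{s:until}
\State \textbf{if} $P_\infty\not\succ0$ \textbf{then return} $(1/\tau,\infty,\infty)$\label{s:oog}
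\State $\sigma\gets\min\{\tau,1/\lambda(\infty)\}$, \ $a\gets\delta\sigma/2$, \ $b\gets\sigma/2$\label{s:sigma}
\While{$b-a>\delta\sigma/2$}
\State $\beta\gets\sqrt{ab}$, \ $\gamma\gets1/(\sigma-\beta)$, \ $\rho\gets(1/\lambda(\gamma)-1/\gamma)/\beta$
\State $a\gets\max\{a,\beta(1-\rho)\}$
\State \textbf{if} $\rho>-1$ \textbf{then} $b\gets\min\{b,\beta/(1+\rho)\}$\label{s:b}
\EndWhile
\State \textbf{return} $(1/\tau,\ 1/\tau,\ 1/(\sigma-b))$
\end{algorithmic}
\end{algorithm}

\textbf{(Steps \ref{s:red}--\ref{s:inf})} After the reduction, $M_\infty$ decides whether $\gamma_c$ is finite. This is the only test for imaginary eigenvalues in the algorithm, since all later levels are admissible by construction.

\textbf{(Steps \ref{s:init}--\ref{s:until})} The level $1/\tau$ descends towards $\gamma_c$, with a step length that Theorem~\ref{th:enc}(a) shows to be safe.

\textbf{(Step \ref{s:oog})} The matrix $P_\infty$ decides whether the other two gains are finite. If they are, then $\gamma_o=\gamma_c$.

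\textbf{(Steps \ref{s:sigma}--\ref{s:b})} The interval $[a,b]$ brackets $\sigma-1/\gamma_t$, unless this number is negligible. We apply Theorem~\ref{th:enc}(b) at the geometric midpoint. This acts like bisection of the exponent at first and like Newton's method later, a combination that Ye \cite{ye} used for scalar equations.

\begin{theorem}\label{th:alg}
For any system \eqref{eq:sys} with $G_p\ne0$, Algorithm~\ref{alg} in exact arithmetic returns values with
\[
\gamma_c\le\bar\gamma_c\le(1+\delta)\gamma_c,\qquad
\gamma_o\le\bar\gamma_o\le(1+\delta)\gamma_o,\qquad
\gamma_t\le\bar\gamma_t\le(1+3\delta)\gamma_t .
\]
The first and the second loop run at most
\[
\Big\lceil\frac{\log(2/\delta)}{\log(2L^2/5)}\Big\rceil
\qquad\text{and}\qquad
2\big\lceil\log_2\log_2(1/\delta)\big\rceil
\]
times, respectively. A pass of the first loop uses one Hamiltonian decomposition and $\lfloor nL/2\rfloor+1$ grid points, at which $f$ is evaluated. A pass of the second uses one Hamiltonian decomposition, two Lyapunov equations and one symmetric-definite eigenvalue problem.
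\end{theorem}

\begin{proof}
The infinite values are correct by Theorem~\ref{th:main}. Write $\tau_c=1/\gamma_c$ and $\tau_t=1/\gamma_t$.

\emph{First loop.} Suppose that $e\triangleq\tau_c-\tau>0$, as it is initially. Since $\eta>\sin^2(\pi/(2L))$, Theorem~\ref{th:enc}(a) gives $e\le1/\ell-\tau<e/(1-\eta)$. The update adds $(1-\eta)(1/\ell-\tau)$ to $\tau$, so the new error lies in $(0,\eta e]$. Hence all levels are admissible, and after pass $k$,
\[
\tau\ge(1-\eta)\tau_c,\qquad 1/\ell-\tau\le\eta^k\tau_c/(1-\eta).
\]
As $(1-\eta)^2\ge(13/18)^2>1/2$, the loop stops once $\eta^k\le\delta/2$. On exit, $\tau<\tau_c\le1/\ell\le(1+\delta)\tau$. With Theorem~\ref{th:main}(iii), this proves the claims on $\bar\gamma_c$ and $\bar\gamma_o$.

\emph{Accuracy of the second loop.} Let $z\triangleq\sigma-\tau_t$. Theorem~\ref{th:enc}(b) with $\gamma=\infty$ and $\beta=\sigma\le\alpha$ gives
\[
\sigma/2\le\tau_t\le\min\{\tau_c,1/\lambda(\infty)\}\le(1+\delta)\sigma .
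\]
So $z\le b$ initially. Inside the loop, $0<\beta\le\sigma/2$ and $\beta=\sigma-1/\gamma\le\tau_c-1/\gamma$. Thus $\gamma$ is admissible, and Theorem~\ref{th:enc}(b) with $\alpha=\rho\beta$ reads
\[
z\ge\beta(1-\rho),\qquad z\le\beta/(1+\rho)\quad\text{if }\rho>-1 .
\]
Therefore $z\le b$ throughout, which gives $\gamma_t\le\bar\gamma_t$. If $a$ has ever increased, then $a\le z$, and on exit $\tau_t-(\sigma-b)\le b-a\le\delta(\sigma-b)$. Otherwise $b\le\delta\sigma$ on exit, and $\tau_t/(\sigma-b)\le(1+\delta)/(1-\delta)\le1+3\delta$.

\emph{Length of the second loop.} At the start of a pass, let $\kappa=a/b<1$ and $q=\sqrt\kappa$, so that $a=\beta q$ and $b=\beta/q$. If $\rho=\infty$, then $b$ becomes $0$ and the loop ends. Otherwise the new ratio is
\[
\kappa'=\max\{q,1-\rho\}\max\{q,1+\rho\}=(1+|\rho|)\max\{q,1-|\rho|\}.
\]
If $|\rho|\ge1-q$, this is at least $(2-q)q$. If $|\rho|<1-q$, it equals $1-\rho^2>(2-q)q$. Hence
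\begin{equation}\label{eq:kappa}
\kappa'\ge1-(1-\sqrt\kappa)^2 .
\end{equation}
In particular, $\kappa'\ge\sqrt\kappa$ and $1-\kappa'\le(1-\kappa)^2$. Let $k=\lceil\log_2\log_2(1/\delta)\rceil$, and suppose that the loop does not stop early. Starting from $\kappa=\delta$, the first inequality gives $\kappa\ge1/2$ after $k$ passes. The second gives $1-\kappa\le2^{-2^k}\le\delta$ after $k$ more. Then $b-a\le\delta\sigma/2$.
\end{proof}

For example, with $\delta=10^{-16}$ and $L=16$, the first loop runs at most $9$ times. Iterating \eqref{eq:kappa} from $\kappa=10^{-16}$ shows that the second loop also runs at most $9$ times. Bisection would take about $53$ steps for each gain, even from an initial bracket with ratio two.

The second loop only needs a number $\tau$ with $\tau\le1/\gamma_c\le(1+\delta)\tau$, so the first loop can be replaced. By \eqref{eq:Z}, $\gamma_c$ is the squared $H_\infty$-norm of the stable system $Z_\infty(-s)$, and the methods of \cite{bb,bs,bm} apply to it. If frequency evaluations are expensive, they can be avoided altogether.

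\begin{corollary}
Count a Schur decomposition of order $k$ as $O(k^3)$ operations. Then, in exact arithmetic, the three gains of any system \eqref{eq:sys} can be computed to relative accuracy $\delta\le1/4$ in $O(N^3\log(\delta^{-1}\log N))$ operations.
\end{corollary}
\begin{proof}
The $H_\infty$-norm of a stable system with feedthrough $D_0$ and Hankel singular values $h_1\ge\dots\ge h_n$ lies between $\max\{\|D_0\|,h_1\}$ and $\|D_0\|+2\sum_jh_j$; see \cite{bbk}. Applied to $Z_\infty(-s)$, this brackets $\gamma_c$ within a factor $(2n+1)^2$. Replace the first loop by bisection of $\log\gamma$, using Theorem~\ref{th:main}(ii), and run the algorithm with tolerance $\delta/3$.
\end{proof}

\begin{remark}[One attack channel or one performance output]
If $G_p$ has normal rank one and $\gamma_c<\infty$, then $f(\omega)=\operatorname{tr}Z_\infty(i\omega)^HZ_\infty(i\omega)$ is a rational function of degree at most $2n$. Unless $f$ is constant, its stationary points are roots of a polynomial of degree below $4n$. One more eigenvalue problem and $O(n)$ evaluations then give $\gamma_c$ exactly, and the \emph{total} number of Hamiltonian decompositions is $O(\log\log(1/\delta))$. This covers networks with a scalar performance output, as in \cite[Section~4.2]{at}.
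\end{remark}

\section{Examples}\label{sec:ex}

The following examples are solved in closed form. They show that the distinction between the gains is needed, that the constant in Theorem~\ref{th:enc}(a) can be attained, and how the reduction treats a singular system.

\subsection{A gap between the OOG and the SDP}\label{ssec:gap}

For $c>0$, consider the stable, controllable system $\dot x=-x+u$, $y_r=(u-2x,\,cx)$, $y_p=x$. With $v=u-2x$, its reduction is $\dot x=x+v$, $y=(v,cx,x)$. Hence
\[
M_\gamma=\begin{bmatrix}1&-1\\\gamma^{-1}-c^2&-1\end{bmatrix},\qquad
\mu_1=\sqrt{1+c^2-\gamma^{-1}},\qquad P_\gamma=\mu_1-1 .
\]
Theorem~\ref{th:main} gives $\gamma_c=\gamma_o=1/(1+c^2)$ and $\gamma_t=1/c^2$. The ratio is unbounded as $c\to0$. At $\gamma=\gamma_t$ the eigenvalues are $\pm1$, so no test for imaginary eigenvalues of $M_\gamma$ detects this level.

Here $1/\lambda(\gamma)=P_\gamma^2+c^2$. Take $c=1$, so that $\gamma_t=1$, and use the largest $\beta$ in Theorem~\ref{th:enc}(b). The level $1/\gamma=0.9$ gives $1/\gamma_t\in[0.9936,1.0024]$, and $1/\gamma=0.99$ gives $1/\gamma_t\in[0.99992,1.00003]$.

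\subsection{Sharpness of the sampling bound}

Let $G_r=1$, $G_p=s/(s+1)^2$ and $\gamma=\infty$. Then $\mu_1=\mu_2=1$, $\varphi=2\arctan\omega$ and $f=\frac14\sin^2\varphi$. For odd $L$, the peak $\varphi=\pi/2$ lies midway between two grid points. Thus $\ell(\infty)=\gamma_c\cos^2(\pi/(2L))$, and the left inequality of Theorem~\ref{th:enc}(a) is an equality.

\subsection{A consensus network}

Let $\dot x_1=x_2-x_1$, $\dot x_2=x_1-x_2+u$, $y_r=x_2$ and $y_p=x_1+x_2$. The feedthrough vanishes and $A$ has the eigenvalue $0$, so the hypotheses of \cite[Theorem~1]{at} fail for every $\epsilon$. The first step of the reduction makes $v=x_2$ the input. This leaves $\dot x_1=-x_1+v$, $y_r=v$ and $y_p=x_1+v$. All three gains equal $\|(s+2)/(s+1)\|_{H_\infty}^2=4$.

\section{Conclusion}\label{sec:conc}

One family of Hamiltonian matrices characterizes the cyclic, non-cyclic and truncated output-to-output gains of any system \eqref{eq:sys}, without regularization. It also provides two-sided bounds, which give an algorithm whose number of Hamiltonian decompositions is bounded independently of the system.

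Our guarantees are for exact arithmetic, and we report no floating-point experiments. The reduction makes rank decisions, which reflects the fact that the unregularized gains are discontinuous in the data. A rounding error analysis remains to be done. The guaranteed rate of the first loop is linear, with a factor that can be chosen freely. We do not know whether a similar iteration has a system-independent superlinear rate.

\appendix
\section{Proofs}

We first justify the reduction and then study the Hamiltonian system. The proofs of Theorem~\ref{th:main}, Theorem~\ref{th:enc} and Proposition~\ref{prop:reg} follow.

\subsection*{Reduced realizations}

A controllable system can be steered from $x_0$ to $x_1$ in unit time with output energy $O(|x_0|^2+|x_1|^2)$. We use this repeatedly. The first lemma is the standard frequency condition \cite{willems}, which we prove for completeness.

\begin{lemma}\label{lem:freq}
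For any system and any $0\le\gamma<\infty$, we have $\gamma_c\le\gamma$ iff $G_p(i\omega)^HG_p(i\omega)\preceq\gamma G_r(i\omega)^HG_r(i\omega)$ for all but finitely many $\omega$. In that case, $\int|y_p|^2\le\gamma\int|y_r|^2$ for every trajectory with $(x,u)\in\Lt(\mathbb R)$.
\end{lemma}
\begin{proof}
The frequency inequality implies the last claim by Plancherel's theorem. For the equivalence, restrict the state to the reachable subspace.

Assume the frequency inequality, and take a trajectory from rest with $x(t)\to0$. Cut it at time $T$ and steer it to the origin. This gives $\|y_p\|_T^2\le\gamma\|y_r\|_T^2+O(|x(T)|^2)$, and hence $\gamma_c\le\gamma$.

Conversely, let $\gamma_c\le\gamma$. Take $\omega\ne0$ such that $i\omega$ is not an eigenvalue of $A$, take $u_0\in\mathbb C^m$, and let $x_0=(i\omega I-A)^{-1}Bu_0$. Steer onto the trajectory $\re(e^{i\omega t}(x_0,u_0))$, follow it for a time $T$, and steer back. The two output energies are $\frac T2|G_\bullet(i\omega)u_0|^2+O(1)$. Now let $T\to\infty$.
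\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
The construction is a version of the structure algorithm \cite{silverman,evd}. Suppose that the first $k$ columns of $D$ are orthonormal, starting with $k=0$. While $k<m$, change input coordinates so that column $k+1$ of $D$ is orthogonal to the first $k$. Let $d$ be this column and $b$ the corresponding column of $B$.
\begin{itemize}
\item If $d\ne0$, scale the input so that $|d|=1$, and increase $k$.
\item If $d=0$ and $b=0$, delete the input.
\item If $d=0$ and $b\ne0$, use a Householder change of state coordinates and a scaling of the input to make $b$ the last unit vector $e_n$. Now $u_{k+1}$ occurs only in the equation for $\dot x_n$. Delete this equation, and let $x_n$ be input number $k+1$.
\end{itemize}
In the last case, the transfer function from the old input to the new one is the identity except in row $k+1$. It is proper, and its determinant is $e_n^T(sI-A)^{-1}e_n=s^{-1}+O(s^{-2})\ne0$. Each pass costs $O(N^2)$ and lowers $n+m-k$ by one. At the end, $D^TD=I$.

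Next, take $u+D^TCx$ as the input. This replaces $A$ by $A-BD^TC$ and $C$ by $(I-DD^T)C$, and the change of input is biproper. Finally, remove the unreachable and the unobservable part by the staircase algorithm, at cost $O(N^3)$. The result is reduced. Every change of input was proper and of full row normal rank, so the same holds for their product $\Theta$. At every stage, the new state was a linear function of the old one.

The matrices $G(i\omega)$ and $\hat G(i\omega)$ have the same range with finitely many exceptions, so $\gamma_c$ is preserved by Lemma~\ref{lem:freq}. For trajectories from rest we have the following two facts.
\begin{enumerate}
\item[(R1)] Every output of $\Sigma$ is an output of $\hat\Sigma$, because $\Theta$ is proper.
\item[(R2)] Every output of $\hat\Sigma$ produced by a smooth input that vanishes near $t=0$ is an output of $\Sigma$. Indeed, a rational right inverse of $\Theta$ is a polynomial plus a proper function, and can be applied to such an input.
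\end{enumerate}
The inputs in (R2) are dense in $\Lt[0,T]$, so $\gamma_t$ is preserved as well.
\end{proof}

\subsection*{The Hamiltonian system}

From now on the matrices are those of the reduced system, and we drop the subscript $\gamma$ when it is clear. If $R$ is invertible, the differential equation for $(x,\xi)$ with matrix $M_\gamma$ is equivalent to
\begin{equation}\label{eq:ham}
\dot x=Ax+Bu,\qquad\dot\xi=-A^T\xi-C^TJy,\qquad0=B^T\xi+D^TJy,
\end{equation}
where $y=Cx+Du$. The last equation says that $u=Kx-R^{-1}B^T\xi$.

\begin{lemma}\label{lem:eig}
Statements (i) and (ii) of Theorem~\ref{th:main} hold.
\end{lemma}
\begin{proof}
Since $D^TD=I$, we have $R=I-(1+\gamma^{-1})D_p^TD_p$, which is singular for at most $m$ levels. At any such level, $\gamma\le f(\infty)\le\gamma_c$.

Let $R$ be invertible and put $E=[i\omega I-A,\,-B]$. By \eqref{eq:ham}, the kernel of $i\omega I-M_\gamma$ is isomorphic to the space of solutions $(x,u,\xi)$ of
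\[
E\begin{bmatrix}x\\u\end{bmatrix}=0,\qquad [C,\ D]^TJy=E^H\xi .
\]
Given a harmonic pair, the second equation is solvable iff $[C,\,D]^TJy\perp\ker E$, that is, iff $V^HJy=0$. The solution $\xi$ is unique because $E$ has full row rank. The pair is determined by $y$, by Lemma~\ref{lem:bundle}. Hence the kernel is isomorphic to $\{y\in\V(\omega):V^HJy=0\}$, which proves (i).

By Lemma~\ref{lem:bundle}, $\gamma_c<\gamma$ iff the form $y^HJy$ is positive definite on $\V(\omega)$ for all $\omega\in[-\infty,\infty]$. By continuity, this holds iff the form is positive definite at $\omega=\infty$ and nondegenerate at every finite $\omega$. By (i), these two conditions say that $\gamma$ is admissible.
\end{proof}

Let $\Hs$ be the space of trajectories $w=(x,u)\in\Lt(-\infty,0]$, and let $\Hs_0$ consist of those with $x(0)=0$. On $\Hs$ we have $x(t)\to0$ as $t\to-\infty$, since $x$ and $\dot x$ are square integrable. Put
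\[
r(w)\triangleq\int_{-\infty}^0|y_r|^2dt,\qquad p(w)\triangleq\int_{-\infty}^0|y_p|^2dt,\qquad\J(w)\triangleq r(w)-p(w)/\gamma .
\]

\begin{lemma}\label{lem:past}
The gain $\gamma_t$ is the least constant $g$ such that $p\le gr$ on $\Hs$, and is $\infty$ if there is none. If $\gamma_c<\infty$, then $p\le\gamma_cr$ on $\Hs_0$.
\end{lemma}
\begin{proof}
A trajectory from rest on $[0,T]$ becomes an element of $\Hs$ after a shift and an extension by zero. Conversely, let $w\in\Hs$. Replace its part before time $-T$ by a transfer from rest to $x(-T)$. As $T\to\infty$, the energies converge to $r(w)$ and $p(w)$. For the second claim, extend $w\in\Hs_0$ by zero and use Lemma~\ref{lem:freq}.
\end{proof}

\begin{lemma}\label{lem:ric}
Let $\gamma$ be admissible. The invariant subspace of $M_\gamma$ for the right half-plane is $\range\left[\begin{smallmatrix}I\\-P\end{smallmatrix}\right]$ with $P=P^T$, and $A_F$ has the eigenvalues $\mu_j$. For all complex $(x,u)$,
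\begin{equation}\label{eq:square}
y^HJy=2\re\big(x^HP(Ax+Bu)\big)+(u-Fx)^HR(u-Fx).
\end{equation}
For $x_0\in\mathbb R^n$, let $e\in\Hs$ be the \emph{extremal} with $u=Fx$ and $x(0)=x_0$. Then
\begin{equation}\label{eq:split}
\J(e)=x_0^TPx_0,\qquad \J(e+h)=\J(e)+\J(h)\quad\text{for all }h\in\Hs_0 .
\end{equation}
Moreover, $r(e)=x_0^TW_rx_0$, $p(e)=x_0^TW_px_0$ and $W_r\succeq P_\infty$.
\end{lemma}
\begin{proof}
The subspace has dimension $n$, since $M_\gamma$ is Hamiltonian and has no imaginary eigenvalue. Take a solution of \eqref{eq:ham} in this subspace with $x(0)=0$. It decays as $t\to-\infty$ and satisfies $\frac d{dt}(\xi^Tx)=-y^TJy$, so $\J=0$. Since $p\le\gamma_cr$ and $\gamma_c<\gamma$, we get $y=0$. Hence $u=D^Ty=0$, and $x=0$ by observability. Now $\dot\xi=-A^T\xi$ and $B^T\xi=0$, so $\xi=0$ by controllability. The subspace is therefore a graph $\xi=-Px$. On it, $u=Fx$ and $\dot x=A_Fx$.

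Let $C_F=C+DF$. The last two equations of \eqref{eq:ham} give
\[
C^TJC_F=A^TP+PA_F,\qquad D^TJC_F=B^TP .
\]
Adding $F^T$ times the second to the first gives $C_F^TJC_F=A_F^TP+PA_F$. This Lyapunov equation has a unique solution, so $P$ is symmetric. Expanding $y=C_Fx+D(u-Fx)$ with these identities gives \eqref{eq:square}.

Integrating \eqref{eq:square}, we get $\J(w)=x(0)^TPx(0)+\int(u-Fx)^TR(u-Fx)\,dt$ on $\Hs$. This proves \eqref{eq:split}, because $u-Fx$ vanishes along $e$. The same formula at the level $\infty$ gives $r(w)\ge x(0)^TP_\infty x(0)$ on $\Hs$. Finally, $W_r$ and $W_p$ are the Gramians of $r(e)$ and $p(e)$, so $W_r\succeq P_\infty$.
\end{proof}

The next lemma is a form of the known connection between an infinite OOG and unstable zeros \cite{tsj}.

\begin{lemma}\label{lem:dich}
Let $\gamma_c<\infty$. Then either $\gamma_o=\infty$, or $\gamma_o=\gamma_c$ and $P_\infty\succ0$.
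\end{lemma}
\begin{proof}
Suppose first that there are $s$ with $\re s\ge0$ and $(x_0,u_0)\ne0$ such that
\begin{equation}\label{eq:zero}
sx_0=Ax_0+Bu_0,\qquad C_rx_0+D_ru_0=0 .
\end{equation}
Then $y_0=C_px_0+D_pu_0\ne0$ by Lemma~\ref{lem:bundle}. After multiplying the pair by $i$ if necessary, $\re(e^{st}y_0)\notin\Lt[0,\infty)$. Choose a smooth input that vanishes near $0$ and equals $\re(e^{st}u_0)$ for $t\ge1$. Add a smooth input supported in $(0,1)$ so that $x(1)=\re(e^sx_0)$. This is possible because such inputs reach a dense subspace of $\mathbb R^n$, and hence all of it. Then $y_r$ has compact support and $y_p\notin\Lt$. By (R2), $\gamma_o=\infty$.

Now suppose that \eqref{eq:zero} has no such solution. Since $R_\infty\succ0$, the matrix $D_r$ has a left inverse $D_r^+$. Put $A_0=A-BD_r^+C_r$ and $C_0=(I-D_rD_r^+)C_r$. Every trajectory satisfies
\[
\dot x=A_0x+BD_r^+y_r,\qquad C_0x=(I-D_rD_r^+)y_r .
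\]
An eigenvector $x_0$ of $A_0$ in $\ker C_0$ solves \eqref{eq:zero} with $u_0=-D_r^+C_rx_0$. Hence $(C_0,A_0)$ is detectable. By output injection, every trajectory satisfies $\dot x=A_1x+B_1y_r$ for fixed matrices with $A_1$ Hurwitz.

It follows that $y_r\in\Lt$ implies $x(t)\to0$. With (R1), this gives $\gamma_o\le\gamma_c$. Moreover, $x_0^TP_\infty x_0=r(e)\ge0$ for the extremal $e$ at the level $\infty$. If $r(e)=0$, then the state of $e$ solves $\dot x=A_1x$ and is bounded on $(-\infty,0]$, so $x_0=0$. Thus $P_\infty\succ0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:main}}

\begin{proof}
Parts (i) and (ii) are Lemma~\ref{lem:eig}. For (iv), let $\gamma_t<\gamma$. Then $\gamma$ is admissible by (ii). An extremal $e$ with $x_0\ne0$ has a nonzero output, and $p(e)\le\gamma_tr(e)$ by Lemma~\ref{lem:past}. Hence $r(e)>0$ and
\[
x_0^TP_\gamma x_0=\J(e)\ge(1-\gamma_t/\gamma)r(e)>0 .
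\]
Conversely, let $\gamma$ be admissible and $P_\gamma\succ0$. There is $c$ with $0<c\le1/\gamma_c-1/\gamma$ and $P_\gamma\succeq cW_p$. Write $w\in\Hs$ as $e+h$, with $e$ an extremal and $h\in\Hs_0$. By \eqref{eq:split} and Lemma~\ref{lem:past},
\[
\J(w)\ge c\big(p(e)+p(h)\big)\ge\tfrac c2\,p(w).
\]
Therefore $1/\gamma_t\ge1/\gamma+c/2$, which proves (iv).

For (iii), both sides imply $\gamma_c<\infty$, so assume this. If $P_\infty\succ0$, then $\gamma_o\le\gamma_t<\infty$ by (iv), and Lemma~\ref{lem:dich} gives $\gamma_o=\gamma_c$. Otherwise Lemma~\ref{lem:dich} gives $\gamma_o=\infty$. Now apply (ii).
\end{proof}

\subsection*{Proof of Theorem~\ref{th:enc}}

We need to know how fast a rational function can fall from its peak. The next lemma is an integrated Bernstein--Szeg\H{o} inequality. Such inequalities are known for rational functions \cite{be}, and their use for bounding polynomials from samples goes back at least to \cite{ez}. We include the classical zero-counting proof.

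\begin{lemma}\label{lem:bern}
Let $\re\mu_j>0$ for $j=1,\dots,n$, with $n\ge1$, and let $\varphi$ be given by \eqref{eq:phase}. Let $Z(s)$ be a matrix polynomial of degree at most $n$ divided by $\prod_j(\mu_j-s)$. Suppose that $\|Z(i\omega)\|$ attains its maximum $S>0$ at $\omega_*\in[-\infty,\infty]$. Then
\[
\|Z(i\omega)\|\ge S\cos\big(\varphi(\omega)-\varphi(\omega_*)\big)\qquad\text{whenever }|\varphi(\omega)-\varphi(\omega_*)|\le\pi/2 .
\]
\end{lemma}
\begin{proof}
Put $\omega=\tan\theta$ and $d(\theta)=\prod_j(\mu_j\cos\theta-i\sin\theta)$. No factor vanishes, and the argument of factor $j$ has the derivative $-\re\mu_j/|\mu_j\cos\theta-i\sin\theta|^2$. Thus $d=|d|e^{-i\varphi}$, where $\varphi$ extends to a smooth function of $\theta\in\mathbb R$ with $\varphi'>0$ and $\varphi(\theta+\pi)=\varphi(\theta)+n\pi$.

For unit vectors $v_1,v_2$ we have $v_1^HZv_2=g/d$, where $g$ is a homogeneous polynomial of degree $n$ in $(\cos\theta,\sin\theta)$. Choose the vectors so that $g/|d|=S$ at $\omega_*$, and let $U=\re g/|d|$. Then $|U|\le\|Z\|\le S$.

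Fix $S'>S$. For $\psi\in\mathbb R$, consider
\[
E_\psi\triangleq S'\cos(\varphi-\psi)-U=\re(S'e^{i\psi}d-g)/|d| .
\]
It has the sign $(-1)^k$ where $\varphi-\psi=k\pi$, and these points divide an interval of length $\pi$ in $\theta$ into $n$ parts. The numerator is a nonzero real homogeneous polynomial of degree $n$, so it has at most $n$ zeros in this interval, counted with multiplicity. Hence $E_\psi$ has exactly one zero between consecutive points, and this zero is simple.

Let $\chi=\arccos(U/S')\in(0,\pi)$ and fix $\theta_0$. For $\psi=\varphi(\theta_0)-\chi(\theta_0)$, the point $\theta_0$ is the zero of $E_\psi$ with $\varphi-\psi\in(0,\pi)$, so $E_\psi'(\theta_0)<0$. For $\psi=\varphi(\theta_0)+\chi(\theta_0)$, it is the zero with $\varphi-\psi\in(-\pi,0)$, so $E_\psi'(\theta_0)>0$. Together these give $|dU/d\varphi|<S'\sin\chi$, that is, $|d\chi/d\varphi|<1$.

Letting $S'\to S$ shows that $\arccos(U/S)$ is $1$-Lipschitz as a function of $\varphi$. It vanishes at $\omega_*$, and the claim follows.
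\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:enc}]
(a) The harmonic pairs at a finite $\omega$ are
\begin{equation}\label{eq:harm}
x=(i\omega I-A_F)^{-1}BR^{-1/2}v,\qquad u=Fx+R^{-1/2}v,\qquad v\in\mathbb C^m .
\end{equation}
For these, $y_p=Z_\gamma(i\omega)v$, and \eqref{eq:square} gives $|y_r|^2=|v|^2+|y_p|^2/\gamma$. Minimizing $|y_r|^2/|y_p|^2$ over $v\ne0$ proves the identity in \eqref{eq:Z}, which extends to $\omega=\pm\infty$ by continuity. Hence
\[
\frac1{\gamma_c}-\frac1\gamma=\frac1{S^2},\qquad\frac1{\ell(\gamma)}-\frac1\gamma=\frac1{S_L^2},
\]
where $S$ and $S_L$ are the maxima of $\|Z_\gamma(i\omega)\|$ over all frequencies and over the grid. If $n=0$, they coincide. Otherwise, since $\varphi$ is odd, the points $\pm\omega_k$ have all the phases $n\pi/2-k\pi/L$ with $0\le k\le nL$. One of these is within $\pi/(2L)$ of the phase of a maximizer. As $\|Z_\gamma(i\omega)\|$ is even, Lemma~\ref{lem:bern} gives $S\cos(\pi/(2L))\le S_L\le S$, which is (a).

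(b) By Lemma~\ref{lem:ric}, $\lambda(\gamma)$ is the least constant with $p\le\lambda(\gamma)r$ on the extremals. So $\lambda(\gamma)\le\gamma_t$ by Lemma~\ref{lem:past}, which is the first inequality.

For the second, write $w=e+h$ as before, and suppose that $\alpha<\infty$. Then $\J(e)\ge\alpha p(e)$ and $\J(h)\ge\beta p(h)$. Since $p$ is a nonnegative quadratic form and $\alpha+\beta>0$, \eqref{eq:split} gives
\[
\J(w)\ge\alpha p(e)+\beta p(h)
=\frac{\alpha\beta\,p(e+h)+p(\alpha e-\beta h)}{\alpha+\beta}
\ge\frac{\alpha\beta}{\alpha+\beta}\,p(w).
\]
If $\alpha=\infty$, then $p(e)=0$, so $\J(w)\ge\beta p(h)=\beta p(w)$. In both cases Lemma~\ref{lem:past} completes the proof.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:reg}}

\begin{proof}
Here $n$ is the state dimension of $\Sigma$ and $\hat n$ is that of $\hat\Sigma$. Lemma~\ref{lem:freq} gives $\gamma_c^\epsilon\le\gamma_c$.

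Write $\omega=\tan\theta$, and choose $\theta_*$ and a unit vector $v$ such that $|Z_\infty(i\tan\theta_*)v|^2=\gamma_c$. At the level $\infty$, the pairs \eqref{eq:harm} are bounded and have $|y_r|=1$. The function $|y_p|^2$ is smooth in $\theta\in\mathbb R$ and is maximal at $\theta_*$. So at $\theta=\theta_*+h$ it equals $\gamma_c-O(h^2)$.

For small $h>0$, we undo the reduction and lift this pair to a harmonic pair of $\Sigma$ with the same output. Turning an input back into a state enlarges the norm by a factor $O(1+|\omega|)$. Restoring the unobservable block $A_u$ enlarges it by a factor $O(1+\|(i\omega I-A_u)^{-1}\|)$. All other steps cost a constant factor. Each removed state thus costs a factor $O(1/h)$, and the lifted input has norm $O(h^{-(n-\hat n)})$. By Lemma~\ref{lem:freq} and continuity,
\[
\gamma_c^\epsilon\ge\frac{\gamma_c-O(h^2)}{1+O(\epsilon h^{-2(n-\hat n)})}.
\]
If $\hat n\ge1$, the choice $h^2=\epsilon^{1/n}$ gives the error $O(\epsilon^{1/n})$. If $\hat n=0$, then $Z_\infty$ is constant and the term $O(h^2)$ is absent, so a fixed $h$ gives the error $O(\epsilon)$.

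For sharpness, take $G_r=(s+1)^{1-n}$ and $G_p=s(s+1)^{-n}$, which have a joint stable realization with $n$ states. With $z=1+\omega^2$, Lemma~\ref{lem:freq} gives $\gamma_c=1$ and
\[
\gamma_c^\epsilon=\sup_{z\ge1}\frac{1-1/z}{1+\epsilon z^{n-1}} .
\]
If $z\le\epsilon^{-1/n}$, the numerator is at most $1-\epsilon^{1/n}$. Otherwise the denominator is at least $1+\epsilon^{1/n}$. In both cases the quotient is at most $1/(1+\epsilon^{1/n})$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{tsj} A. Teixeira, H. Sandberg, K. H. Johansson, Strategic stealthy attacks: the output-to-output $\ell_2$-gain, in: 54th IEEE Conference on Decision and Control, 2015, pp. 2582--2587.
\bibitem{at} D. Arnstr\"om, A. M. H. Teixeira, Efficiently computing the cyclic output-to-output gain, arXiv:2509.16665 (2025).
\bibitem{dong} J. Dong, K. Zhang, A. T. Nguyen, A. M. H. Teixeira, Fundamental limitations of sensitivity metrics for anomaly impact analysis in LTI systems, arXiv:2509.11194 (2025).
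\bibitem{bbk} S. Boyd, V. Balakrishnan, P. Kabamba, A bisection method for computing the $H_\infty$ norm of a transfer matrix and related problems, Math. Control Signals Systems 2 (1989) 207--219.
\bibitem{bb} S. Boyd, V. Balakrishnan, A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $L_\infty$-norm, Systems Control Lett. 15 (1990) 1--7.
\bibitem{bs} N. A. Bruinsma, M. Steinbuch, A fast algorithm to compute the $H_\infty$-norm of a transfer function matrix, Systems Control Lett. 14 (1990) 287--293.
\bibitem{bm} P. Benner, T. Mitchell, Faster and more accurate computation of the $H_\infty$ norm via optimization, SIAM J. Sci. Comput. 40 (2018) A3609--A3635.
\bibitem{bsv} P. Benner, V. Sima, M. Voigt, $L_\infty$-norm computation for continuous-time descriptor systems using structured matrix pencils, IEEE Trans. Automat. Control 57 (2012) 233--238.
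\bibitem{ks} M. Kanno, M. C. Smith, Validated numerical computation of the $L_\infty$-norm for linear dynamical systems, J. Symbolic Comput. 41 (2006) 697--707.
\bibitem{qry} A. Quadrat, F. Rouillier, G. Younes, Exact decisions and certified values in $L_\infty$-norm computation from state-space representations, arXiv:2611.15258 (2026).
\bibitem{an} P. Apkarian, D. Noll, Structured $H_\infty$ control of infinite dimensional systems, arXiv:1707.02052 (2017).
\bibitem{willems} J. C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, IEEE Trans. Automat. Control 16 (1971) 621--634.
\bibitem{tr} H. L. Trentelman, P. Rapisarda, Pick matrix conditions for sign-definite solutions of the algebraic Riccati equation, SIAM J. Control Optim. 40 (2001) 969--991.
\bibitem{fhk} A. E. Frazho, S. ter Horst, M. A. Kaashoek, State space formulas for a suboptimal rational Leech problem I: Maximum entropy solution, arXiv:1408.2144 (2014).
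\bibitem{cdl} C.-C. Chu, J. C. Doyle, E. B. Lee, The general distance problem in $H_\infty$ optimal control theory, Internat. J. Control 44 (1986) 565--596.
\bibitem{scherer} C. Scherer, $H_\infty$-control by state-feedback and fast algorithms for the computation of optimal $H_\infty$-norms, IEEE Trans. Automat. Control 35 (1990) 1090--1099.
\bibitem{silverman} L. M. Silverman, Inversion of multivariable linear systems, IEEE Trans. Automat. Control 14 (1969) 270--276.
\bibitem{evd} A. Emami-Naeini, P. Van Dooren, Computation of zeros of linear multivariable systems, Automatica 18 (1982) 415--430.
\bibitem{ye} Y. Ye, Combining binary search and Newton's method to compute real roots for a class of real functions, J. Complexity 10 (1994) 271--280.
\bibitem{be} P. Borwein, T. Erd\'elyi, Sharp extensions of Bernstein's inequality to rational spaces, Mathematika 43 (1996) 413--423.
\bibitem{ez} H. Ehlich, K. Zeller, Schwankung von Polynomen zwischen Gitterpunkten, Math. Z. 86 (1964) 41--44.
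\end{thebibliography}

\end{document}
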